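# ON THE STRONG CONSISTENCY OF LOCAL POLYNOMIAL JUMP DETECTORS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jumps in a regression curve can be found by comparing local polynomial fits from the two sides of a point. Zhang, Su and Qiu (2009) state that a detector of this kind recovers the number, positions and sizes of the jumps almost surely, for any polynomial order and for i.i.d. errors with finite variance. Their hypotheses omit two conditions. The bias must stay below the threshold away from the jumps and, for the jump sizes only, the design points must not pile up. We show by examples that the theorem fails without either condition. With them, and otherwise under the original assumptions, we give a short, self-contained proof of all three conclusions. It needs no truncation, no approximating grid, no determinants, and no expansion of the mean or variance.

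## KEYWORDS

Discontinuities; Local polynomial smoothing; Nonparametric regression; Strong consistency; Summation by parts.

2000 Mathematics Subject Classification: 62G08, 62G20

## 1 INTRODUCTION

A jump in a regression curve often marks an abrupt change in the process that produced the data. Usually one knows neither where the jumps are nor how many there are. A basic requirement on a detector is therefore that it recover their number, positions and sizes as the sample grows.

Many detectors use the difference of two one-sided smoothers, either local constant (e.g., Müller 1992, Qiu 1994) or of higher order (e.g., Loader 1996). The number of jumps can be estimated by thresholding (Qiu 1994) or by an information criterion (Xia and Qiu 2015). Zhang, Su and Qiu (2009), called ZSQ below, treat thresholding for all polynomial orders at once. Their main result, Theorem 3, asserts strong consistency of the detected jumps. They derive it from moment expansions (their Theorem 1) and a uniform convergence rate (their Theorem 2). The rate is obtained by truncation, an exponential bound and a fine grid, in the manner of Cheng and Lin (1981). We know of no other proof of their result.

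This paper gives a simpler proof. The main observation is that the product of the two rate conditions in ZSQ's Assumption C makes a crude noise bound sufficient. All the smoothing errors can then be controlled by one maximal partial sum, which does not involve the kernel, the bandwidth or the polynomial order.

The theorem cannot be proved exactly as printed, because in that form it is false. We add a bias condition, weaker than the one that the original proof uses tacitly. For the jump sizes we also exclude clustering of the design points. We further prove that each location error is of smaller order than the bandwidth. The conclusion about jump sizes rests on this step, which is missing from the original argument.

The individual tools are known. Integration by parts for uniform bounds on kernel estimators goes back to Nadaraya (1965); see Schuster and Yakowitz (1979) and Mack and Silverman (1982) for related work in regression. Our exponential moment bound is Lemma 2.1 of Bercu and Touati (2008), which we reprove in one line. Polynomial-reproducing weights are standard (Fan and Gijbels 1996). The two arguments about zeros of residuals and weights adapt classical ones for orthogonal polynomials (Szegő 1975, Section 3.3). The outline for counting the jumps is that of ZSQ.

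Section 2 describes the detector, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 compares the two proofs. The theorems are proved in the Appendix.

## 2 Jump Detection by One-Sided Polynomial Fits

The observations are

$$Y_i=f(x_i)+e_i,\qquad e_i=\sigma(x_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\varepsilon_1,\varepsilon_2,\dots$ is an i.i.d. sequence with mean 0 and variance 1. The design points $x_i\in[0,1]$ may depend on $n$ and may come in any order. We take them to be nonrandom; Remark 1 in the Appendix treats random designs. The regression function is

$$f(x)=g(x)+\sum_{j=1}^J d_j\mathbf 1\{x>s_j\}, \tag{2.2}$$

with $g$ continuous, $0<s_1<\dots<s_J<1$, and all $d_j\ne0$.

Fix an integer $p\ge0$. We assume that on $[0,s_1],(s_1,s_2],\dots,(s_J,1]$ the function $f$ agrees with functions $f_0,\dots,f_J\in C^p[0,1]$, respectively. ZSQ assume $p+1$ derivatives, one-sided at the jumps. That implies our condition, since each piece can be continued by Taylor polynomials.

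Let $K$ be a probability density that is Lipschitz on $(0,1]$ and zero elsewhere. As in ZSQ, its support is the whole interval, so it vanishes identically on no subinterval. For a bandwidth $h=h_n$, a point $x$ and a choice of sign, put $u_i=\pm(x_i-x)/h$. Let $\widehat P$ minimize

$$\sum_{i=1}^n\{Y_i-P(u_i)\}^2K(u_i)$$

over the space $\Pi_p$ of polynomials of degree at most $p$, and set $\widehat f^\pm(x)=\widehat P(0)$. The detection criterion and its threshold are

$$M_p(x)=\widehat f^+(x)-\widehat f^-(x),\qquad C_n=\frac{\kappa\,\widehat\sigma\, Z_{\alpha_n/2}}{\sqrt{nh}}. \tag{2.3}$$

Here $Z_{\alpha_n/2}>0$ is a normal quantile, and $\kappa>0$ depends only on $K$ and $p$. The scale estimator $\widehat\sigma$ is consistent, which we take to mean that it converges almost surely to a positive constant.

A design point $x\in[h,1-h]$ is *flagged* if $|M_p(x)|\ge C_n$. Following Qiu (1994), sort the flagged points and split the list at each gap longer than $h$. The resulting groups are called *ties*. Their number is $\widehat J$, and $\widehat s_j$ is the midpoint of the two ends of the $j$th tie. The size of that jump is estimated by $M_p(\widehat s_j)$.

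## 3 Statistical Properties of the Detector

Write $r_n=n^{-\nu}\beta_n\log n$. The first six assumptions are those of ZSQ.

**Assumption A:** $\nu>0$, $\beta_n>0$ and $\beta_n\to\infty$.

**Assumption B:** $h\to0$ and $nh\to\infty$.

**Assumption C:** $\dfrac{n^{2\nu}}{n\beta_nh}=O(1)$ and $\dfrac{n^{\nu-1/2}}{h^2\beta_n\log n}=o(1)$.

**Assumption D:** The longest subinterval of $[0,1]$ free of design points has length $O(1/n)$.

**Assumption E:** $E(e_i^2)\le V$ for all $i$ and $n$, where $V$ is a constant.

**Assumption F:** $Z_{\alpha_n/2}/\sqrt{nh}\to0$ and $r_n=o(Z_{\alpha_n/2}/\sqrt{nh})$.

The first theorem concerns the one-sided fits on $\mathcal X^+=[0,1-h/2]$ and $\mathcal X^-=[h/2,1]$. These ranges are interchanged in ZSQ, evidently by a misprint, since the right window at $x=1$ is empty.

**Theorem 1.** *In the setting of Section 2, let Assumptions A–E hold.*

*(i) Almost surely,* $\displaystyle\sup_{\mathcal X^\pm}|\widehat f^\pm-E\widehat f^\pm|=o(r_n)$.

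*(ii) If $J=0$ and $\omega$ is the modulus of continuity of $f^{(p)}$, then for large $n$*

$$\sup_{\mathcal X^\pm}|E\widehat f^\pm-f|\le h^p\omega(h).$$

Theorem 2 of ZSQ asserts that $\sup|\widehat f^\pm-f|=o(r_n)$ almost surely for smooth $f$. By (i), this is true exactly when the bias is uniformly $o(r_n)$.

We now state the two added conditions. Let $B_n$ be the maximum of $|EM_p(x)|$ over the design points $x\in[h,1-h]$ that are farther than $h$ from every jump.

**Assumption G:** $\limsup_n B_n/C_n<1$ almost surely.

**Assumption H:** For every sequence of intervals of length $o(h)$, the $n$th interval contains $o(nh)$ design points.

**Theorem 2.** *In the setting of Section 2, let Assumptions A–G hold. Then, almost surely,*

$$\widehat J\to J\qquad\text{and}\qquad \widehat s_j\to s_j,\quad j=1,\dots,J. \tag{3.1}$$

*If Assumption H also holds, then, almost surely,*

$$\widehat s_j-s_j=o(h)\qquad\text{and}\qquad M_p(\widehat s_j)\to d_j,\quad j=1,\dots,J. \tag{3.2}$$

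This contains all three conclusions of Theorem 3 of ZSQ.

Their proof starts from the assertion that $M_p=o(r_n)$ uniformly away from the jumps. By Theorem 1(i), that requires $B_n=o(r_n)$, which is stronger than G. Moreover, G is close to necessary. If $J=0$ and $\limsup B_n/C_n>1$, then Theorem 1(i) and F show that some point is flagged for infinitely many $n$, so (3.1) fails.

Assumption H holds for $x_i=i/n$, and whenever all gaps are at least a constant times $1/n$. ZSQ also rely on an evenly spread design when they replace design sums by Lebesgue integrals in their (B.2). Assumption D alone does not justify that step.

In the usual situation the bias condition is automatic.

**Corollary 3.1.** *In the setting of Section 2, assume A–F. Suppose that $f^{(p+1)}$ exists and is bounded off the jumps, and that $nh^{2p+6}=O(1)$. Then (3.1) holds, and under H so does (3.2).*

Indeed, the second part of C says that $n^{-1/2}h^{-2}=o(r_n)$. Theorem 1(ii), applied to each piece of $f$, then gives $B_n=O(h^{p+1})=O(n^{-1/2}h^{-2})=o(r_n)$, so G holds. The corollary covers the bandwidth $h\sim n^{-1/(2p+3)}$ singled out by ZSQ.

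## 4 Two Counterexamples

In both examples take $p=0$, $K=1$ on $(0,1]$, $\sigma=\widehat\sigma=1$, and

$$h=n^{-1/10},\qquad \nu=1/4,\qquad \beta_n=\log n,\qquad Z_{\alpha_n/2}=n^{1/4}.$$

Then $r_n=n^{-1/4}\log^2n$ and $C_n=\kappa n^{-1/5}$, and A–C, E and F hold. The fits are plain averages. Both designs below satisfy D, so Theorem 1(i) applies.

**Example 1 (G cannot be omitted).** Let $x_i=i/n$ and $f(x)=x$. Uniformly on $[h,1-h]$,

$$E\widehat f^\pm(x)=x\pm h/2+O(1/n).$$

Since $h/r_n\to\infty$, Theorem 2 of ZSQ fails. Since $h/C_n\to\infty$, eventually every design point in $[h,1-h]$ is flagged. Thus $\widehat J\to1$ although $J=0$, and their Theorem 3 fails too. Adding upward jumps to $f$ only increases $EM_0$, so $\widehat J\to1$ however many are added.

**Example 2 (H cannot be omitted).** Let $f(x)=\mathbf 1\{x>s\}$ with $s=1/\sqrt2$, so that $B_n=0$. Put $\lfloor n/3\rfloor$ design points in each of $(s-n^{-3},s)$ and $(s,s+n^{-3})$. Put the remaining $m$ points on the grid $1/m,2/m,\dots,1$.

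Suppose that $n^{-3}\le|x-s|\le h/2$. The window at $x$ that faces $s$ contains both clusters and only $o(n)$ other points, and $f$ is constant on the other window. Hence $M_0(x)\to1/2$ almost surely, uniformly over such $x$.

For large $n$, the ends of the single tie are therefore grid points in $[s-h,s+h]$ on opposite sides of $s$. So $|\widehat s_1-s|\le h/2$, and $\widehat s_1=k/(2m)$ for an integer $k$. Also,

$$|\widehat s_1-s|=\frac{|k^2-2m^2|}{4m^2(\widehat s_1+s)}\ge\frac1{8m^2}>n^{-3}.$$

Consequently $M_0(\widehat s_1)\to1/2$, whereas $d_1=1$.

## 5 Concluding Remarks

The original proof expands the weights in cofactors, truncates the errors, and bounds the truncated smoother on a grid. It then estimates two discretization remainders and two truncation remainders. Here the weights are bounded in one line from their reproducing property. Summation by parts handles every $x$ at once, so none of the four remainders arises. After the single probabilistic estimate (A.5), the argument is deterministic.

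The resulting noise bound, of order $h^{-1}\sqrt{\log n/n}$, is not claimed to be optimal. It is, however, smaller than every rate $r_n$ allowed by Assumptions A and C, so nothing in the original conclusions is lost by using it.

## APPENDIX

Throughout, $n$ is large and $\|\cdot\|$ is the supremum norm on $[0,1]$. Positive constants $c$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$ or $x$. We use freely that all norms on polynomials of bounded degree are equivalent; in particular, $\|P'\|=O(\|P\|)$.

### A Proof of Theorem 1

**The weights.** Fix a sign and a point $x\in\mathcal X^\pm$, and define a measure on $(0,1]$ by

$$\mu=\frac1{nh}\sum_iK(u_i)\,\delta_{u_i}.$$

Let $I\subset(0,1]$ be a fixed interval of positive length with $x\pm hI\subset[0,1]$. We claim that

$$\int_IP\,d\mu\ge c_I\|P\|\qquad\text{for all }P\in\Pi_{2p}\text{ that are nonnegative on }[0,1]. \tag{A.1}$$

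By D, there is a constant $\gamma$ such that every subinterval of $I$ of length $\gamma/(nh)$ contains some $u_i$. Cut $I$ into cells of that length and a shorter leftover. Keep one $u_i$ from each full cell and discard the other terms, which are nonnegative. What remains is a Riemann sum for the Lipschitz function $PK$, so

$$\int_IP\,d\mu\ge\frac1\gamma\int_IPK\,du-O\!\left(\frac{\|P\|}{nh}\right).$$

The integral on the right has a positive minimum on the compact set of nonnegative $P\in\Pi_{2p}$ with $\|P\|=1$. Since $nh\to\infty$, (A.1) follows.

Taking $I=(0,1/2]$ gives $\int P^2d\mu\ge c\|P\|^2$ for $P\in\Pi_p$. Thus $\mu$ defines an inner product on $\Pi_p$, the fit is unique, and there is a $Q\in\Pi_p$ with

$$\int PQ\,d\mu=P(0)\qquad\text{for all }P\in\Pi_p. \tag{A.2}$$

From $c\|Q\|^2\le\int Q^2d\mu=Q(0)\le\|Q\|$ we get $\|Q\|=O(1)$. The least squares residuals are orthogonal to $Q$, so

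$$\widehat f^\pm(x)=\int\widehat PQ\,d\mu=\frac1{nh}\sum_iL(u_i)Y_i,\qquad L=KQ. \tag{A.3}$$

The function $L$ is bounded and Lipschitz on $(0,1]$, uniformly in $n$ and $x$.

**Part (i).** Define

$$T_n=\max_{\text{intervals }I}\Big|\sum_{i:\,x_i\in I}e_i\Big|,\qquad S(t)=\sum_{i:\,0<u_i\le t}e_i.$$

Then $|S(t)|\le T_n$, and summation by parts gives

$$\sum_iL(u_i)e_i=L(1)S(1)-\int_0^1L'(t)S(t)\,dt.$$

Hence

$$\sup_{\mathcal X^\pm}|\widehat f^\pm-E\widehat f^\pm|=O\!\left(\frac{T_n}{nh}\right). \tag{A.4}$$

We next show that

$$T_n=O(\sqrt{n\log n})\qquad\text{a.s.} \tag{A.5}$$

For real $y$,

$$\exp(y-y^2/2)\le\frac1{1-y+y^2/2}\le1+y+y^2/2,$$

because $1+z\le \exp z$ and the two positive quadratics have product $1+y^4/4$. Take $y=\pm\lambda e_i$ with $\lambda=\sqrt{\log n/n}$. Then

$$E\exp(\pm\lambda e_i-\lambda^2e_i^2/2)\le\exp(\lambda^2V/2).$$

Intervals cut out at most $n^2$ nonempty sets of indices. Multiply these bounds over each such set, using independence, and add over the sets and the two signs. With $W_n=\sum_{i\le n}e_i^2$, this gives

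$$E\exp(\lambda T_n-\lambda^2W_n/2)\le2n^{2+V/2}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$\lambda T_n\le\lambda^2W_n/2+(4+V/2)\log n.$$

The strong law gives $W_n\le V\sum_{i\le n}\varepsilon_i^2=O(n)$, and (A.5) follows.

In particular, (A.4) is almost surely $O(\rho_n)$, where $\rho_n=(\log n)^{2/3}/(h\sqrt n)$. By A and C,

$$\left(\frac{\rho_n}{r_n}\right)^3=\frac1{\beta_n}\cdot\frac{n^{2\nu}}{n\beta_nh}\cdot\frac{n^{\nu-1/2}}{h^2\beta_n\log n}\longrightarrow0. \tag{A.6}$$

This proves (i).

**Part (ii).** Let $P$ be the fit to the noiseless values $f(x_i)$, written as a polynomial in the original variable. Then $E\widehat f^\pm(x)=P(x)$. Consider $R=f-P$ on $\Delta=(x\pm h[0,1])\cap[0,1]$.

Suppose that $R$ has at most $p$ zeros in $\Delta$. Taking one linear factor for each sign change gives a $q\in\Pi_p$ with $qR>0$ except at those zeros. The normal equation $\sum_iK(u_i)q(x_i)R(x_i)=0$ then forces $R$ to vanish at every design point of positive weight. There are at least $p+1$ distinct such points, since $\mu$ defines an inner product on $\Pi_p$. This is a contradiction.

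So $R$ has at least $p+1$ zeros, and by Rolle's theorem each of $R,R',\dots,R^{(p)}$ vanishes somewhere in $\Delta$. Since $P^{(p)}$ is constant, $|R^{(p)}|\le\omega(h)$ on $\Delta$. Integrating $p$ times, each time from a zero, gives $|R(x)|\le h^p\omega(h)$. ∎

### B Proof of Theorem 2

Write $\overline M(x)=EM_p(x)$. By Theorem 1(i) and F, almost surely

$$\sup_{[h,1-h]}|M_p-\overline M|=o(C_n)\qquad\text{and}\qquad C_n\to0. \tag{B.1}$$

Fix an outcome for which (B.1) and G hold. For large $n$, every flagged point is then within $h$ of a jump. Also, any sequence of design points in $[h,1-h]$ along which $|\overline M|$ stays away from zero is eventually flagged.

**Number and positions.** Fix $j$ and write $s=s_j$, $d=d_j$. Let $a\le s<b$ be the consecutive design values surrounding $s$. A fit at $x$ gives no weight to $x$ itself. So, at both $x=a$ and $x=b$, the right fit involves only $f_j$ and the left fit only $f_{j-1}$. Theorem 1(ii), applied to these two functions, gives

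$$\overline M(x)=f_j(x)-f_{j-1}(x)+o(1)\to d\ne0.$$

Hence $a$ and $b$ are flagged. Now $b-a\le h$, and every design point in $[s-h,s+h]$ lies in $[a-h,a]$ or $[b,b+h]$. The flagged points in $[s-h,s+h]$ therefore belong to one tie. The intervals for different jumps are eventually more than $h$ apart. Thus $\widehat J=J$ and $|\widehat s_j-s_j|\le h$ for large $n$, which proves (3.1).

**Sizes.** Assume H. Then the total mass of $\mu$ is $O(1)$. Otherwise, along a subsequence, some window would hold at least $k_nnh$ design points, with integers $k_n\to\infty$. One of its $k_n$ equal parts would hold at least $nh$ points, contrary to H.

For $|x-s|\le h$, put $t=|x-s|/h$. Let $\mu$ and $Q$ belong to the right window if $x\le s$, and to the left window if $x>s$. On $[s-2h,s+2h]$ we have $f=f(s)+d\mathbf 1\{\cdot>s\}+o(1)$ uniformly. The weights in (A.3) sum to one by (A.2), and their absolute values have bounded sum. Therefore, uniformly in $x$,

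$$\overline M(x)=d\int_UQ\,d\mu+o(1),\qquad
U=\begin{cases}(t,1],&x\le s,\\ [t,1],&x>s.\end{cases} \tag{B.2}$$

We show that the tie reaches almost to both ends of $[s-h,s+h]$. For this we need $Q$ to stay away from zero near 1. Write $Q(u)=Q(1)-(1-u)R(u)$, where $R$ has degree less than $p$ (and $R=0$ if $p=0$). By (A.1), and by (A.2) with $P=uR$,

$$c\|R\|^2\le\int u(1-u)R^2\,d\mu=Q(1)\int uR\,d\mu=O(|Q(1)|\,\|R\|).$$

So $\|R\|$, and hence $\|Q\|$, is $O(|Q(1)|)$. Since $1=\int Q\,d\mu=O(\|Q\|)$, we get $|Q(1)|\ge c$. Because $\|Q'\|=O(1)$, there is a fixed $\eta_0\in(0,1/2)$ such that $Q$ has constant sign and $|Q|\ge c$ on $[1-2\eta_0,1]$.

Fix $0<\eta\le\eta_0$. By D, each side of $s$ has a design point with $1-2\eta\le t\le1-\eta$. At these two points, (A.1) gives

$$\Big|\int_UQ\,d\mu\Big|\ge c\,\mu((1-\eta,1])\ge c_\eta>0,$$

so by (B.2) both are eventually flagged. The ends of the tie thus lie in $[s-h,s-h+2\eta h]$ and $[s+h-2\eta h,s+h]$, and $|\widehat s_j-s|\le\eta h$. As $\eta$ is arbitrary, $\widehat s_j-s=o(h)$.

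Finally take $x=\widehat s_j$, so that $t\to0$. By H,

$$\Big|1-\int_UQ\,d\mu\Big|\le\|Q\|\,\mu((0,t])\to0.$$

Now (B.1) and (B.2) give $M_p(\widehat s_j)\to d$. ∎

### C Two Complements

Neither remark is used in the proofs above.

**Remark 1 (random designs).** If the design is independent of the $\varepsilon_i$ and satisfies the assumptions almost surely, both theorems follow by conditioning on it. The means $E\widehat f^\pm$ and $EM_p$ are then conditional means.

For a single random sequence $X_1,X_2,\dots$, it is enough that Assumption E hold unconditionally, that is, $E\sigma^2(X_i)\le V$. Put

$$T_m'=\sup_t\Big|\sum_{i\le m}e_i\mathbf 1\{X_i\le t\}\Big|.$$

Given the design, this is a submartingale, and $T_m\le2T_m'$. Apply Doob's $L^2$ inequality first in $m$ and then along the sorted design, and average over the design. The result is $E\max_{m\le n}(T'_m)^2\le16Vn$. Hence

$$\Pr\Big(\max_{m\le2^k}T_m'>2^{k/2}k^{2/3}\Big)\le16Vk^{-4/3}.$$

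By the Borel–Cantelli lemma, $T_n=O(\sqrt n(\log n)^{2/3})$ almost surely. This is all that (A.4) and (A.6) require.

**Remark 2 (moment expansions).** Let $x_i=i/n$ and fix $x\in(0,1)$. Suppose that $\sigma$ is continuous at $x$ and that $f$ has one-sided derivatives of order $p+1$ there. The moments of $\mu$ converge to those of $K(u)\,du$, so $Q$ converges to a polynomial $Q_\infty$. Taylor's formula, (A.2), (A.3) and the disjointness of the two windows give the standard expansions

$$E\widehat f^\pm(x)=f_\pm(x)+\frac{(\pm h)^{p+1}f_\pm^{(p+1)}(x)}{(p+1)!}\int_0^1u^{p+1}Q_\infty K\,du+o(h^{p+1}),$$

$$\operatorname{Var}M_p(x)=\frac{2\sigma^2(x)}{nh}\int_0^1Q_\infty^2K^2\,du+o\!\left(\frac1{nh}\right),$$

where the subscripts $\pm$ denote one-sided limits and derivatives. These correspond to Theorem 1 of ZSQ, whose printed formula lacks the factor $(-1)^{p+1}$ on the left derivative.
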